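\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\newenvironment{pf}{\par\smallskip\noindent{\em Proof.}\ }{\done}

\newcommand{\e}{\epsilon}
\newcommand{\C}{{\mathscr C}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\addN}{\mathrm{add}({\mathcal N})}
\newcommand{\covM}{\mathrm{cov}({\mathcal M})}
\newcommand{\sd}{\bigtriangleup}

\begin{document}

\title{PAC learnability versus VC dimension: the equivalence is independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov proved that, under Martin's Axiom, every class of universally measurable sets of finite VC dimension is PAC learnable. We show that this conclusion is independent of ZFC. It follows from a strictly weaker hypothesis, which holds after adding uncountably many Cohen reals to any model, and it fails after adding $\aleph_2$ random reals to any model. Consistently, it fails for a class of $F_\sigma$ subsets of the unit interval of VC dimension one, even if improper, randomized and non-measurable rules are allowed. The agnostic version of the conclusion is false in ZFC: there is a class of Borel sets of VC dimension one which is PAC learnable, but which no rule learns agnostically.
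\end{abstract}

\section{Introduction}

The fundamental theorem of statistical learning \cite{VC,BEHW} identifies the distribution-free PAC learnable concept classes with the classes of finite Vapnik--Chervonenkis (VC) dimension. Its classical proof needs a regularity condition on the class as a whole, beyond the measurability of each concept. Pestov replaced that condition with a set-theoretic axiom.

\begin{theorem}[Pestov \cite{P}]
\label{th:pestov}
Under Martin's Axiom (MA), a class of universally measurable subsets of a standard Borel space is distribution-free PAC learnable if and only if its VC dimension is finite.
\end{theorem}
\smallskip

The known counterexamples leave open whether any axiom is needed here. Assuming the Continuum Hypothesis (CH), Durst and Dudley \cite{DD} found a class of VC dimension one which is not uniform Glivenko--Cantelli, and Blumer {\em et al.} \cite{BEHW} found one for which {\em some} consistent rule is not PAC. Recently Campos, Fernandes and Rodrigues \cite{CFR} obtained an example of the latter kind in ZFC, answering a question from \cite{P}. They point out that their result does not exclude another rule learning the same class. In fact, all three classes are PAC learnable (Remark \ref{r:small}).

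We weaken the hypothesis of Theorem \ref{th:pestov} and prove that it cannot be removed. A space $T$ is {\em Rothberger} if, for any sequence $({\mathcal U}_k)$ of open covers of $T$, one can choose $U_k\in{\mathcal U}_k$ with $T=\bigcup_kU_k$. Our hypothesis is the following.

\smallskip
\noindent (R) {\em The Cantor space $2^\N$ has a well-ordering in which every subset with an upper bound is Rothberger.}
\smallskip

\noindent
With ``countable'' in place of ``Rothberger'' this would be CH. The hypothesis (R) already follows from MA for countable partial orders, and it holds after adding uncountably many Cohen reals to any model (Lemma \ref{l:R}). The main result is this.

\begin{theorem}
\label{th:main}
(A) Assume (R). A class of universally measurable subsets of a standard Borel space is distribution-free PAC learnable if and only if its VC dimension $d$ is finite. In that case it has a consistent learning rule with sample complexity at most
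\begin{equation}
\label{eq:s}
s(\e,\delta,d)=\max\left\{\frac4\e\log_2\frac2\delta,\ \frac{8d}\e\log_2\frac{13}\e\right\}.
\end{equation}

(B) If ZFC is consistent, then it is consistent with the existence of a class $\C$ of $F_\sigma$ subsets of $[0,1]$, of VC dimension one, which is not PAC learnable. More precisely, for every $n$, every $\delta<1/2$ and every map $\LL$ from labelled $n$-samples to subsets of $[0,1]$, there are a concept in $\C$ and a Borel probability measure for which $\LL$ has error at least $1/4$ with outer probability greater than $\delta$.
\end{theorem}
\smallskip

Thus ZFC does not decide whether finite VC dimension implies PAC learnability, even for classes of Borel sets. For agnostic learning it does decide the question, in the negative.

\begin{theorem}
\label{th:agnostic}
In ZFC, there is a class of Borel subsets of $[0,1]$ of VC dimension one which is PAC learnable, but is not agnostically learnable by any rule, proper or not.
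\end{theorem}
\smallskip

After fixing the setting, we return to the example of \cite{CFR} and show that it witnesses Theorem \ref{th:agnostic}. The reason is that a learner cannot tell a non-atomic measure from the uniform measure on a large finite subset of a null concept. Using the same ambiguity for both labels leads to Theorem \ref{th:main}(B). For part (A) we keep Pestov's idea of returning the first match in a well-ordering, but we well-order $\sigma$-compact pieces of the graphs of concepts instead of the concepts themselves.

Independence of learnability from ZFC was discovered by Ben-David {\em et al.} \cite{EMX} for the problem of estimating the maximum. It is now known in several other models, including deterministic proper learning from positive examples; see \cite{BMM} and the references there. Those two papers use discrete distributions and non-classical learning tasks. Our result concerns ordinary binary classification under Borel measures.

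\section{The setting}

Unless stated otherwise, $\Omega$ is a standard Borel space, measures are completed Borel probability measures, and a concept class $\C$ is a non-empty family of universally measurable subsets of $\Omega$. We write $\mu^n$ for a product measure and $\mu^*$ for outer measure.

Put $Z=\Omega\times\{0,1\}$. Labelled $n$-samples are elements of $Z^n$. For $h\subseteq\Omega$, let $\Gamma(h)\subseteq Z$ be the graph of the indicator function $1_h$. Let $P_{\mu,C}$ be the law of $(x,1_C(x))$ when $x$ has law $\mu$. Labelling identifies $(\Omega^n,\mu^n)$ with the subset $\Gamma(C)^n$ of $(Z^n,P_{\mu,C}^n)$, which has full measure. So probabilities and outer probabilities may be computed in either space.

A {\em predictor} is an arbitrary map $\LL\colon\bigcup_{n\geq1}Z^n\to2^\Omega$. Following \cite{P}, we call it a {\em learning rule} for $\C$ if it takes values in $\C$ and the function
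\begin{equation}
\label{eq:meas}
Z^n\ni z\mapsto\mu(\LL(z)\sd C)
\end{equation}
is $P_{\mu,C}^n$-measurable for all $n$, $\mu$ and $C\in\C$. It is {\em consistent} if $z\in\Gamma(\LL(z))^n$ whenever $z\in\Gamma(C)^n$ for some $C\in\C$.

For a predictor $\LL$, put
\[\delta_n(\LL,\e)=\sup_{\mu,\,C\in\C}(P_{\mu,C}^n)^*\{z\colon\mu^*(\LL(z)\sd C)\geq\e\}.\]
The predictor is {\em PAC} if $\delta_n(\LL,\e)\to0$ for each $\e>0$. The class is {\em PAC learnable} if it has a PAC learning rule. For a learning rule both stars can be omitted. Our positive results produce learning rules, while our negative results exclude all predictors.

In agnostic learning the sample comes from an arbitrary measure $P$ on $Z$, and the error of $h\subseteq\Omega$ is $\mathrm{er}_P(h)=P^*(Z\setminus\Gamma(h))$. Let $\delta_n^{\rm ag}(\LL,\e)$ be the supremum over $P$ of
\[(P^n)^*\Big\{z\colon\mathrm{er}_P(\LL(z))\geq\inf_{C\in\C}\mathrm{er}_P(C)+\e\Big\}.\]
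The predictor {\em learns $\C$ agnostically} if $\delta_n^{\rm ag}(\LL,\e)\to0$ for each $\e>0$.

We use two classical facts.

\begin{theorem}[\cite{BEHW}, Theorem 2.1 and Appendix A]
\label{th:behw}
\begin{enumerate}
\item A PAC learnable class has finite VC dimension.
\item Let $\C$ be countable, of VC dimension at most $d$. Let $C\in\C$, let $\mu$ be a measure, $0<\e,\delta<1$, and $n\geq s(\e,\delta,d)$. With $\mu^n$-probability at least $1-\delta$, every $C'\in\C$ which agrees with $C$ on the sample satisfies $\mu(C'\sd C)\leq\e$.
\end{enumerate}
\end{theorem}
\smallskip

These are stated in \cite{BEHW} for Borel concepts. The first uses only finitely supported measures. The second extends to our setting because countably many $\mu$-measurable sets become Borel after one Borel null set is removed from all of them.

Finally, $\addN$ is the least number of Lebesgue null sets with a non-null union, and $\covM$ is the least number of nowhere dense sets covering $\N^\N$. Both cardinals are uncountable, and under MA both equal $2^{\aleph_0}$. For any measure on a standard Borel space, a union of fewer than $\addN$ null sets is null, since the non-atomic part of the measure is isomorphic to a multiple of Lebesgue measure. See \cite{BJ} for background.

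\section{Revisiting an example of Campos, Fernandes and Rodrigues}

\begin{example}[\cite{CFR}]
\label{ex:cfr}
Let $\Omega=[0,1]$. Take $\addN$ Lebesgue null sets with a non-null union, and enlarge them recursively to an increasing chain of Borel null sets $C_\xi$, $\xi<\addN$. Let $U=\bigcup_\xi C_\xi$, and let $\lambda$ be normalized Lebesgue measure on a Borel envelope of $U$. Then $\lambda(C_\xi)=0$ and $\lambda^*(U)=1$. By Fubini's theorem, $(\lambda^m)^*(U^m)=1$ for every $m$ (\cite{CFR}, Lemma 3.3). The class
\[\C_0=\{\emptyset,\Omega\}\cup\{C_\xi\colon\xi<\addN\}\]
is a chain, and has VC dimension one.
\end{example}
\smallskip

In \cite{CFR} this class defeats one particular rule. To treat all predictors at once we use the standard birthday estimate. For $a\in\Omega^m$, let $u_a$ be the empirical measure of $a$. For measures $\alpha,\beta$ on $\Omega$ and $0<p<1$, let $P_p[\alpha,\beta]$ be the following law on $Z$: with probability $p$, draw a point from $\alpha$ and label it $1$; otherwise, draw a point from $\beta$ and label it $0$.

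\begin{lemma}
\label{l:birthday}
Let $\lambda,\beta$ be probability measures on an arbitrary measurable space $\Omega$, and let $H\subseteq Z^n$ belong to the product $\sigma$-algebra. Then $a\mapsto P_p[u_a,\beta]^n(H)$ is measurable on $\Omega^m$, and
\[\int P_p[u_a,\beta]^n(H)\,d\lambda^m(a)\leq P_p[\lambda,\beta]^n(H)+\frac{n^2}m.\]
The same holds with the two arguments of $P_p$ interchanged.
\end{lemma}

\begin{pf}
We may assume $m\geq n$. Choose independently a tuple $a$ with law $\lambda^m$ and, for each $i\leq n$, a label $\ell_i$ equal to $1$ with probability $p$, a point $w_i$ with law $\beta$, and a uniform index $j_i\in\{1,\ldots,m\}$. Put $z_i=(a_{j_i},1)$ if $\ell_i=1$, and $z_i=(w_i,0)$ otherwise.

For fixed $a$, the sample $z$ has law $P_p[u_a,\beta]^n$. By Fubini's theorem, the integrand is measurable and the integral is the probability that $z\in H$. Conditionally on the indices $j_i$ being distinct, $z$ has law $P_p[\lambda,\beta]^n$. They fail to be distinct with probability at most $n^2/m$.
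\end{pf}

\begin{lemma}
\label{l:agnostic}
For the class $\C_0$, every predictor $\LL$ satisfies $\delta^{\rm ag}_n(\LL,1/6)\geq1/2$ for all $n$.
\end{lemma}

\begin{pf}
Suppose that $\delta=\delta^{\rm ag}_n(\LL,1/6)<1/2$. Choose $m$ with $\delta+n^2/m<1/2$, and put
\begin{equation}
\label{eq:E}
E=\{z\in Z^n\colon\lambda^*(\LL(z))\geq1/2\}.
\end{equation}
Under $Q=P_{2/3}[\lambda,\lambda]$, the concept $\Omega$ has error $1/3$. If $z\notin E$ and $h=\LL(z)$, then
\[\mathrm{er}_Q(h)=\tfrac23\lambda^*(\Omega\setminus h)+\tfrac13\lambda^*(h)\geq\tfrac23-\tfrac13\lambda^*(h)>\tfrac12.\]
So the excess error is at least $1/6$ outside $E$, and there is a Borel set $H\supseteq Z^n\setminus E$ with $Q^n(H)\leq\delta$.

By Lemma \ref{l:birthday}, the Borel set of all $a\in\Omega^m$ satisfying $P_{2/3}[u_a,\lambda]^n(H)<1/2$ has positive $\lambda^m$-measure. It therefore contains some $a\in U^m$. The entries of $a$ lie in a single $C_\xi$, and this concept has error zero under $P=P_{2/3}[u_a,\lambda]$. Every $z\notin H$ belongs to $E$, so that
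\[\mathrm{er}_P(\LL(z))\geq\tfrac13\lambda^*(\LL(z))\geq\tfrac16.\]
Since $P^n(Z^n\setminus H)>1/2>\delta$, this is a contradiction.
\end{pf}

The labels under $Q$ are noisy, so this argument does not apply to learning a concept. The next lemma replaces $Q$ with a second family of noiseless problems. Its conditions 3) and 4) come from Freiling's symmetry arguments \cite{F}. Conditions of this kind are familiar from Fubini theorems for non-measurable functions, due to Friedman, Freiling and Laczkovich; see \cite{CL}.

\begin{lemma}
\label{l:basic}
Let $(\Omega,{\mathscr A},\lambda)$ be any probability space and let $\C\subseteq{\mathscr A}$. Suppose that $X,Y\subseteq\Omega^\N$ satisfy:
\begin{enumerate}
\item for each $x\in X$, some $C\in\C$ with $\lambda(C)=0$ contains all terms of $x$;
\item for each $y\in Y$, some $D\in\C$ with $\lambda(D)=1$ contains no term of $y$;
\item $X$ is not $\lambda^\N$-null;
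\item $Y$ cannot be covered by $|X|$ many $\lambda^\N$-null sets.
\end{enumerate}
Then $\delta_n(\LL,1/4)\geq1/2$ for every predictor $\LL$ and every $n$.
\end{lemma}

\begin{pf}
Suppose that $\delta=\delta_n(\LL,1/4)<1/2$, and choose $m$ with $\theta=\delta+n^2/m<1/2$. Define $E$ by (\ref{eq:E}), and write $P$ for $P_{1/2}$. Cut each sequence $x\in\Omega^\N$ into consecutive blocks $x^1,x^2,\ldots\in\Omega^m$.

Let $a$ be a block of a member of $X$. Take $C$ as in 1), and put $\mu=(u_a+\lambda)/2$. Then $P_{\mu,C}=P[u_a,\lambda]$, and for $z\in E$ we have
\[\mu^*(\LL(z)\sd C)\geq\tfrac12\lambda^*(\LL(z))\geq\tfrac14.\]
Hence there is a set $H_a\supseteq E$ in the product $\sigma$-algebra with $P[u_a,\lambda]^n(H_a)\leq\delta$.

Let $b$ be a block of a member of $Y$. Take $D$ as in 2), and put $\mu=(\lambda+u_b)/2$. Then $P_{\mu,D}=P[\lambda,u_b]$, and for $z\notin E$ we have
\[\mu^*(\LL(z)\sd D)\geq\tfrac12\lambda^*(\Omega\setminus\LL(z))\geq\tfrac14.\]
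Hence there is a set $H'_b\supseteq Z^n\setminus E$ in the product $\sigma$-algebra with $P[\lambda,u_b]^n(H'_b)\leq\delta$.

For such $a$ and $b$, define functions of $v\in\Omega^m$ by
\[f_a(v)=P[u_a,u_v]^n(H_a),\quad g_b(v)=P[u_v,u_b]^n(H'_b).\]
By Lemma \ref{l:birthday}, each is measurable, with $\lambda^m$-integral at most $\theta$. No measurability in the subscripts is needed. Since $H_a\cup H'_b=Z^n$,
\begin{equation}
\label{eq:sum}
f_a(b)+g_b(a)\geq1.
\end{equation}

Fix $x\in X$. As functions of $y\in(\Omega^\N,\lambda^\N)$, the variables $f_{x^i}(y^i)$, $i\geq1$, are independent, take values in $[0,1]$, and have means at most $\theta$. By the strong law of large numbers,
\begin{equation}
\label{eq:f}
\limsup_{k\to\infty}\frac1k\sum_{i=1}^kf_{x^i}(y^i)\leq\theta
\end{equation}
for all $y$ outside a null set $N_x$. Similarly, for each $y\in Y$,
\begin{equation}
\label{eq:g}
\limsup_{k\to\infty}\frac1k\sum_{i=1}^kg_{y^i}(x^i)\leq\theta
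\end{equation}
for all $x$ outside a null set $N'_y$.

By 4), choose $y\in Y\setminus\bigcup_{x\in X}N_x$. By 3), choose $x\in X\setminus N'_y$. This pair satisfies both (\ref{eq:f}) and (\ref{eq:g}). Now (\ref{eq:sum}) gives $1\leq2\theta$, a contradiction.
\end{pf}

\begin{remark}
Lemmas \ref{l:agnostic} and \ref{l:basic} also hold for predictors that use an independent random seed from a probability space $(\Xi,\rho)$. In their proofs and in Lemma \ref{l:birthday}, replace $Z^n$ with $Z^n\times\Xi$, and each law on $Z^n$ with its product with $\rho$.
\end{remark}
\smallskip

As a first application, we show in ZFC that Theorem \ref{th:pestov} does not extend to arbitrary measurable domains.

\begin{example}
\label{ex:gap}
Let $\Omega$ be the disjoint union of $\omega_1$ and $\omega_2$. Call a set {\em small} if it is bounded in each of the two parts. Small sets and their complements form a $\sigma$-algebra. Give them $\lambda$-measure $0$ and $1$ respectively. Let $\C$ consist of the proper initial segments of $\omega_1$ and the complements in $\Omega$ of the proper initial segments of $\omega_2$. This is a chain, of VC dimension one.

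The subsets of $\Omega^\N$ which contain or miss $(\Omega\setminus S)^\N$ for some small $S$ form a $\sigma$-algebra containing the measurable cylinders. Hence every $\lambda^\N$-null set misses such a set $(\Omega\setminus S)^\N$. Let $X$ and $Y$ consist of the sequences $(\xi,\xi+1,\xi+2,\ldots)$ in $\omega_1$ and in $\omega_2$ respectively. Then $X$ is non-null and has size $\aleph_1$. A union of $\aleph_1$ bounded subsets of $\omega_2$ is bounded, so $\aleph_1$ null sets do not cover $Y$. By Lemma \ref{l:basic}, no predictor is PAC for $\C$.
\end{example}

\section{Non-learnability in the presence of random reals}

In this section $\Omega=[0,1]$, $\lambda$ is Lebesgue measure, and $W=\Omega^\N$ carries the measure $\lambda^\N$.

A {\em Sierpi\'nski set} is an uncountable set which meets every null set in a countable set. Adding $\aleph_2$ or more random reals to any model by a measure algebra produces a Sierpi\'nski set of size $\aleph_2$ \cite{K,BJ}.

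\begin{theorem}
\label{th:sierpinski}
If there is a Sierpi\'nski subset of $[0,1]$ of size $\aleph_2$, then some class of countable and co-countable subsets of $[0,1]$, of VC dimension at most two, has no PAC predictor.
\end{theorem}

\begin{pf}
A measure-preserving Borel isomorphism gives a Sierpi\'nski set $S\subseteq W$ of size $\aleph_2$. Write $[x]$ for the set of terms of a sequence $x$. For fixed $x$, the set of $y$ with $[x]\cap[y]\neq\emptyset$ is null, so it contains only countably many members of $S$. By recursion we can therefore choose $\aleph_2$ members of $S$ with pairwise disjoint sets of terms. Split them into a set $X$ of size $\aleph_1$ and a set $Y$ of size $\aleph_2$, and put
\[\C=\{[x]\colon x\in X\}\cup\{\Omega\setminus[y]\colon y\in Y\}.\]
The set $X$ is not null, and $\aleph_1$ null sets cover at most $\aleph_1$ points of $Y$. So Lemma \ref{l:basic} applies.

It remains to bound the VC dimension. Every concept is contained in $A=\bigcup_{x\in X}[x]$ or contains $A$. A shattered set thus lies inside $A$ or outside $A$. On a triple $\{p,q,r\}\subseteq A$, the traces $\{p\}$ and $\{p,q\}$ cannot both occur, because the sets $[x]$ are disjoint. On a triple outside $A$, the same holds for the complements of these traces.
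\end{pf}

To reach VC dimension one, we reproduce the chain of Example \ref{ex:gap} with Borel sets.

\subsection*{Proof of Theorem \ref{th:main}(B)}

Start with a model $V$ of MA$+\,2^{\aleph_0}=\aleph_2$. In $V$, enumerate $[0,1]$ as $\{t_\alpha\colon\alpha<\omega_2\}$. Unions of $\aleph_1$ null sets are null there, so we can choose an increasing chain of null $G_\delta$ sets $B_\alpha$, $\alpha<\omega_2$, with $t_\alpha\in B_\alpha$.

Force with the measure algebra of $W^{\omega_1}$, and let $g=(x_\xi)_{\xi<\omega_1}$ be the generic point. Cardinals are preserved. Borel sets of $V$ are reinterpreted in $V[g]$ through their codes, which preserves inclusions and measures. We use two standard properties of random forcing (\cite{K}; \cite{BJ}, Chapter 3).

\begin{itemize}
\item[(i)] If $J\subseteq\omega_1$ is a countable set in $V$, then $g|J$ avoids every null Borel subset of $W^J$ coded in $V$.
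\item[(ii)] For each name $\dot N$ for a null subset of $W$, there are in $V$ a countable $J\subseteq\omega_1$ and a null Borel set $R\subseteq W^J\times W$ such that $\dot N\subseteq\{w\colon(g|J,w)\in R\}$ is forced.
\end{itemize}

In $V[g]$, put $A_\xi=\bigcup_{\eta\leq\xi}[x_\eta]$ and
\[\C=\{A_\xi\colon\xi<\omega_1\}\cup\{\Omega\setminus B_\alpha\colon\alpha<\omega_2\}.\]
Each $A_\xi$ is countable, so all concepts are $F_\sigma$. By (i), no term of any $x_\eta$ lies in any $B_\alpha$. Thus $A_\xi\subseteq\Omega\setminus B_\alpha$ for all $\xi$ and $\alpha$. So $\C$ is a chain, and its VC dimension is one.

Let $X=\{x_\xi\colon\xi<\omega_1\}$ and $Y=W\cap V$. We check the conditions of Lemma \ref{l:basic} in $V[g]$.

1) The null concept $A_\xi$ contains the terms of $x_\xi$.

2) The terms of $y\in Y$ are countably many points $t_\alpha$, so they lie in a single $B_\beta$. Take $D=\Omega\setminus B_\beta$.

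3) Given a null set $N$, take $J$ and $R$ as in (ii), and choose $\xi\notin J$. By (i) applied to $J\cup\{\xi\}$, we have $(g|J,x_\xi)\notin R$. So $x_\xi\notin N$.

4) Let $N_\eta$, $\eta<\omega_1$, be null sets in $V[g]$. Fix a name for this sequence and apply (ii) to each term, obtaining a sequence $(J_\eta,R_\eta)_{\eta<\omega_1}$ in $V$. Work in $V$. For each $\eta$, Fubini's theorem shows that the section
\[R_\eta^y=\{v\in W^{J_\eta}\colon(v,y)\in R_\eta\}\]
is null for almost every $y\in W$. Since a union of $\aleph_1$ null sets is null in $V$, there is a single $y\in W\cap V$ for which all the sections $R^y_\eta$ are null. By (i), $g|J_\eta\notin R_\eta^y$ for every $\eta$. Hence $y\notin\bigcup_\eta N_\eta$.

Lemma \ref{l:basic} now gives the assertion. \done

\section{Learnability under the hypothesis (R)}

We first show, by a standard argument, where (R) holds. Recall that $\covM=2^{\aleph_0}$ is equivalent to MA for countable partial orders \cite{BJ}.

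\begin{lemma}
\label{l:R}
The hypothesis (R) holds if $\covM=2^{\aleph_0}$. It also holds after adding uncountably many Cohen reals to any model of ZFC.
\end{lemma}

\begin{pf}
Given a sequence of open covers of a non-empty set $T\subseteq2^\N$, refine the $k$th cover to a cover by basic clopen sets $O_{k,j}$, $j\in\N$. For $r\in T$, the set
\[F_r=\{f\in\N^\N\colon r\notin O_{k,f(k)}\mbox{ for all }k\}\]
is closed and nowhere dense. Any $f\notin\bigcup_{r\in T}F_r$ gives the selection required by the Rothberger property. Such an $f$ exists if $|T|<\covM$. For the first assertion it thus suffices to well-order $2^\N$ in type $2^{\aleph_0}$.

For the second, partition the index set of the Cohen reals, in the ground model, into $\omega_1$ infinite pieces. Let $V_\xi$ be the extension by the pieces preceding the $\xi$th. Every real of the final model depends on countably many coordinates, so it lies in some $V_\xi$, $\xi<\omega_1$. Well-order $2^\N$ by the least such $\xi$, breaking ties with any well-ordering. If $T$ is bounded, then some $V_\eta$ contains all elements of $T$, as well as the real coding the array $(O_{k,j})$. All the sets $F_r$, $r\in T$, are coded in $V_\eta$, and a Cohen real over $V_\eta$ avoids them.
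\end{pf}

In particular, (R) is strictly weaker than MA: it holds after adding $\aleph_2$ Cohen reals to a model of CH, where $\addN=\aleph_1<2^{\aleph_0}$ \cite{BJ}. The proof in \cite{P} rests on the fact that, under MA, classes of finite VC dimension and of size less than $2^{\aleph_0}$ are uniform Glivenko--Cantelli. Example \ref{ex:cfr} shows that this is false whenever $\addN<2^{\aleph_0}$. We therefore change the rule, allowing a concept to be selected only when the sample lies in a designated part of its graph.

\begin{lemma}
\label{l:rule}
Let $\C$ have VC dimension $d<\infty$, and let $(I,\prec)$ be a well-ordered set. For each $r\in I$, let $C_r\in\C$ and let $S_r\subseteq\Gamma(C_r)$ be universally measurable. Suppose that:
\begin{enumerate}
\item for every $C\in\C$ and every $\mu$, there is $t\in I$ with $P_{\mu,C}(S_t)=1$;
\item for every measure $P$ on $Z$, every $n$ and every bounded $J\subseteq I$, there is a countable $J_0\subseteq J$ such that $\bigcup_{r\in J}S_r^n\setminus\bigcup_{r\in J_0}S_r^n$ is $P^n$-null.
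\end{enumerate}
Then $\C$ has a consistent learning rule whose error exceeds $\e$ with probability at most $\delta$ whenever $n\geq s(\e,\delta,d)$.
\end{lemma}

\begin{pf}
For $z\in Z^n$, let $\LL(z)=C_r$, where $r$ is the least index with $z\in S_r^n$. If there is no such index, return a fixed concept. When $z\in\Gamma(C)^n$ for some $C\in\C$, an index exists: apply 1) to the empirical measure of the points of $z$. Since $S_r\subseteq\Gamma(C_r)$, the map $\LL$ is consistent.

Fix $C$, $\mu$ and $n$, and put $P=P_{\mu,C}$. By 2), the sets $U_r=\bigcup_{q\prec r}S_q^n$ are $P^n$-measurable. So are the pairwise disjoint sets $D_r=S_r^n\setminus U_r$, and $\LL=C_r$ on $D_r$. The set $T=\{r\colon P^n(D_r)>0\}$ is countable. Put $D=\bigcup_{r\in T}D_r$.

We show by induction on $r$ that $S_r^n\setminus D$ is null. We have $S_r^n\subseteq D_r\cup U_r$. The set $D_r$ is either null or contained in $D$. By 2), the set $U_r$ is, up to a null set, a countable union of sets $S_q^n$ with $q\prec r$, and the inductive hypothesis applies to each of them. This proves the claim. Taking $r=t$ from 1), we get $P^n(D)=1$.

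The function (\ref{eq:meas}) is thus constant on each of countably many measurable sets whose union has full measure, and so it is measurable. Moreover, $\LL(z)$ is almost surely a member of the countable class $\{C_r\colon r\in T\}\cup\{C\}$ which agrees with $C$ on the sample. This class has VC dimension at most $d$, and Theorem \ref{th:behw} gives the bound.
\end{pf}

\begin{remark}
\label{r:small}
Pestov's rule is the case in which $(C_r)$ enumerates $\C$ in order type $|\C|$ and $S_r=\Gamma(C_r)$. Then 1) is trivial. If $|\C|\leq\addN$, then 2) holds as well. Indeed, choose a countable $J_0\subseteq J$ maximizing the measure of $U=\bigcup_{r\in J_0}S_r^n$. The sets $S_r^n\setminus U$, $r\in J$, are null, and there are fewer than $\addN$ of them.

So his argument shows in ZFC that every class of finite VC dimension and of size at most $\addN$ is PAC learnable. In particular, the size $\aleph_2$ of the class constructed for Theorem \ref{th:main}(B) is the least possible, as is its VC dimension.
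\end{remark}
\smallskip

For compact sets, condition 2) needs much less than additivity of measure. It is known that fewer than $\covM$ closed null sets have a null union (see \cite{BS}, and \cite{Paw} for related results on strong measure zero). The next lemma is the variant of this fact that we need.

\begin{lemma}
\label{l:union}
Let $Q$ be a measure on a compact metric space, and let $J$ be a Rothberger space. Let $F_r$, $r\in J$, be non-empty compact sets depending continuously on $r$ in the Hausdorff metric. Then there is a countable $J_0\subseteq J$ such that $\bigcup_{r\in J}F_r\setminus\bigcup_{r\in J_0}F_r$ is $Q$-null.
\end{lemma}

\begin{pf}
Choose a countable $J_0$ maximizing the measure of $U=\bigcup_{r\in J_0}F_r$. Then $Q(F_r\setminus U)=0$ for all $r\in J$. Fix $\eta>0$. By outer regularity, for each $k\geq1$ and $r\in J$ there is an open set $O_{k,r}\supseteq F_r$ with $Q(O_{k,r}\setminus U)<\eta2^{-k}$.

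For each $k$, the sets $\{q\in J\colon F_q\subseteq O_{k,r}\}$, $r\in J$, form an open cover of $J$. The Rothberger property gives points $r_k$ such that
\[\bigcup_{q\in J}F_q\subseteq\bigcup_{k\geq1}O_{k,r_k}.\]
Hence $Q^*(\bigcup_qF_q\setminus U)\leq\eta$, and $\eta$ was arbitrary.
\end{pf}

\subsection*{Proof of Theorem \ref{th:main}(A)}

Necessity of finite VC dimension is part of Theorem \ref{th:behw}. For sufficiency, we may assume that $\Omega$ is compact metric, since every standard Borel space is Borel isomorphic to such a space.

Let ${\mathcal K}(Z)$ be the compact metric space of non-empty compact subsets of $Z$. The sequences $K_1\subseteq K_2\subseteq\cdots$ form a closed subset of ${\mathcal K}(Z)^\N$. This subset is compact and metrizable, so it is the image of a continuous map
\[2^\N\ni r\mapsto(K_i(r))_{i\geq1}.\]
Put $S_r=\bigcup_iK_i(r)$. Every non-empty $\sigma$-compact subset of $Z$ is of this form.

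Let $I$ be the set of those $r\in2^\N$ for which $S_r\subseteq\Gamma(C)$ for some $C\in\C$, and choose such a concept $C_r$ for each $r\in I$. Give $I$ the well-ordering provided by (R). We verify the conditions of Lemma \ref{l:rule}.

1) The set $\Gamma(C)$ is $P_{\mu,C}$-measurable and has measure one. By inner regularity it contains a $\sigma$-compact set of measure one, and this set is $S_t$ for some $t\in I$.

2) A bounded set $J\subseteq I$ is Rothberger. For each $i$, the map $r\mapsto K_i(r)^n$ is continuous in the Hausdorff metric. Lemma \ref{l:union}, with $Q=P^n$, gives a countable set $J_i\subseteq J$ for this family. The sets $K_i(r)$ increase with $i$, so $S_r^n=\bigcup_iK_i(r)^n$. Therefore $J_0=\bigcup_{i\geq1}J_i$ is as required.

Lemma \ref{l:rule} gives a consistent learning rule with sample complexity (\ref{eq:s}). No bound on the cardinality of $\C$ was used. \done

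\subsection*{Proof of Theorem \ref{th:agnostic}}

The class $\C_0$ of Example \ref{ex:cfr} has size at most $\addN$, so it is PAC learnable by Remark \ref{r:small}. By Lemma \ref{l:agnostic}, no predictor learns it agnostically. \done

\section{Conclusion}

When only the individual concepts are assumed measurable, the equivalence between PAC learnability and finite VC dimension is independent of ZFC. Starting from any model, one can make it true by adding $\aleph_1$ Cohen reals, or false by adding $\aleph_2$ random reals. The corresponding statements for agnostic learning and for general measurable domains are refutable in ZFC.

We have not found an exact set-theoretic equivalent of the conclusion of Theorem \ref{th:pestov}, and we do not know whether (R) is necessary for it. Is it enough to assume that every set of reals of size less than $2^{\aleph_0}$ is null? In the other direction, does a Sierpi\'nski set of size $\aleph_2$ already yield a non-learnable class of Borel sets of VC dimension one?

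\end{document}
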